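\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\C}{\mathcal C}
\newcommand{\D}{\mathcal D}
\newcommand{\J}{\mathcal J}
\newcommand{\one}{\mathbf 1}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\eps}{\varepsilon}

\title{Efficiency without smoothness and the price of uniformity\\ in multivariate Hawkes processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convolution theorem of Duverger and Rousseau for linear Hawkes processes is stated for all integrable interaction functions, while the procedures they show to be efficient need H\"older regularity above $1/2$. We ask what is really needed to attain their bound. At a fixed parameter, nothing is needed beyond the existence of one regular asymptotically linear estimator. In particular, every linear functional with a finite bound can be estimated efficiently, with no smoothness at all. Over a uniformly integrable class of interaction functions, we determine the smallest possible worst-case ratio of the risk to the bound. For a background rate or an entry of the interaction matrix, this ratio is one if and only if the functions acting on the component concerned form a relatively compact subset of $L_1$. The reason is that the bound drops strictly along every sequence which converges weakly but not strongly. We compute the largest possible drop, and deduce that the ratio can be arbitrarily large.
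\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Hawkes processes}

A linear Hawkes process \cite{hawkes} is a point process $N=(N^1,\dots,N^K)$ on $\mathbb R$ whose $k$-th component has intensity
\begin{equation}\label{intensity}
\lambda^k_t=\nu_k+\sum_{l=1}^K\int_{[t-A,t)}h_{l,k}(t-s)\,dN^l_s .
\end{equation}
The memory $A$ is known, the background rates $\nu_k$ are positive and the interaction functions $h_{l,k}$ are nonnegative. One is often less interested in the functions $h_{l,k}$ than in a few numbers, such as the $\nu_k$ and the entries $\rho_{l,k}=\int h_{l,k}$ of the interaction matrix.

Nonparametric estimation of the interaction functions is studied in \cite{bacry,donnet,hansen,sulem}, and moment estimators of $\rho$ in \cite{achab}. Minimax rates for $\rho$ under long memory are obtained in \cite{herrera}. In parametric models, Davis and Kresin \cite{davis} compute the efficiency loss of any fixed finite family of martingale estimating equations. The semiparametric theory is due to Duverger and Rousseau \cite{DR}. They identify the optimal variance $V$ for a differentiable functional, and they show that it is attained by Bayesian procedures based on histograms and wavelets when the $h_{l,k}$ are $\beta$-H\"older with $\beta>1/2$, under further conditions on the prior.

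Their lower bound makes no reference to smoothness, which raises the following question. \emph{For which interaction functions, and over which classes of them, can this bound be attained?} The general theory does not provide the answer. Ritov and Bickel \cite{RB} give models in which a finite bound cannot be attained without smoothness, even in rate. Robins and Ritov \cite{RR} give a model in which the parametric rate is uniformly attainable without smoothness, but the bound is not.

\subsection{Our contribution}

At a fixed parameter, smoothness plays no role. Theorem \ref{th:free} turns any regular asymptotically linear estimator, of any differentiable functional, into an efficient one. As a consequence the bound is attained for all linear functionals at every point of the model where it is finite, even if the $h_{l,k}$ are unbounded and nowhere continuous (Corollary \ref{cor:linear}). For the functional $\int h_{l,k}^2$, also considered in \cite{DR}, the smoothness threshold is $1/4$ (Corollary \ref{cor:quad}).

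Over a class of parameters, what matters is compactness. Theorem \ref{th:price} gives the exact value of the best worst-case ratio of the risk to $V$, and one estimator achieves it for all classes simultaneously. For $\nu_k$ or $\rho_{l,k}$, the ratio is one if and only if the functions $(h_{l,k})_l$ range over a relatively compact subset of $L_1$.

This rests on a study of $V$ as a function of the parameter. The law of a Hawkes process is continuous for the weak topology of $L_1$. The bound $V$ is only upper semicontinuous, and it converges along a weakly convergent sequence only when the convergence is strong (Theorem \ref{th:rigid}). Although $V$ is not explicit, its lower envelope depends only on second order moments (Theorem \ref{th:envelope}). For $K=1$ and the functional $\rho$, this envelope is
\begin{equation}\label{closed}
\underline V=\frac{\rho(1-\rho)}{\nu}+(1-\rho)^2\Big((1-\rho)A+2\int_0^Axh(x)\,dx\Big).
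\end{equation}

Several tools are borrowed. We use the renewal structure of \cite{costa,sulem} and the Nelson--Aalen estimator \cite{aalen}. Windows containing a single point already serve in \cite{donnet,DR} to bound norms from below. Reaching efficiency through a growing number of moment conditions or control variates is classical \cite{chamberlain,newey,portier}. So are the recovery of an influence function from an estimator \cite{klaassen} and cross-fitting \cite{NR}. What makes them sufficient here is Lemma \ref{lem:cv}: every moment condition of the Hawkes model can be evaluated without smoothing, with a remainder of order $1/T$.

Section \ref{sec:point} deals with a fixed parameter, Section \ref{sec:unif} with uniform efficiency and Section \ref{sec:bound} with the regularity of $V$. Section \ref{sec:disc} is a discussion. The proofs are in Sections \ref{sec:pf2} to \ref{sec:tech}.

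\subsection{Setup and notations}

Let $[K]=\{1,\dots,K\}$. We give $E_1=[K]\times(0,A]$ the product of the counting and Lebesgue measures, and we set $E=\{\circ\}\cup E_1$, where $\circ$ is an extra point of mass one. An \emph{array} is a family $g=(g_k)_{k\in[K]}$ of Borel functions on $E$. Operations on arrays are pointwise, and
\[
\langle a,g\rangle=\sum_k\int_Ea_kg_k,\qquad
\lambda^k_t(g)=g_k(\circ)+\sum_{e\in w_t}g_k(e).
\]
Here the \emph{window} $w_t\subset E_1$ consists of the pairs $(l,t-s)$, for the points $s\in[t-A,t)$ of $N^l$, $l\in[K]$. The array $\bar g$ is defined by $\bar g_k(\circ)=g_k(\circ)$ and $\bar g_k=g_k(\circ)+g_k$ on $E_1$.

The parameter is the array $f$ with $f_k(\circ)=\nu_k$ and $f_k(l,x)=h_{l,k}(x)$, so that \eqref{intensity} equals $\lambda^k_t(f)$. The model $\F$ consists of all $f$ with $\nu_k>0$, with $h_{l,k}\ge0$ integrable, and with spectral radius $r(\rho)<1$. We observe the stationary process on $[-A,T]$, under the law $\PP_f$. The mean rate of $N^l$ is $\mu_l$, and $|\nu|=\sum_k\nu_k$.

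We recall the efficiency theory of \cite[Section 2]{DR}. The directions of perturbation are the arrays $g$ with $\langle g^2,1/\bar f\rangle<\infty$. Their score and LAN norm are
\[
W_T(g)=\frac1{\sqrt T}\sum_k\int_0^T\frac{\lambda^k_t(g)}{\lambda^k_t(f)}\big(dN^k_t-\lambda^k_t(f)dt\big),\qquad
\|g\|_{L,f}^2=\sum_k\E_f\frac{\lambda^k_0(g)^2}{\lambda^k_0(f)}.
\]
Put $|a|_f^2=\langle a^2,\bar f\rangle$. A functional $\psi$ is differentiable at $f$, with derivative $a$, if $|a|_f<\infty$ and $\psi(f+tg)=\psi(f)+t\langle a,g\rangle+o(t)$ as $t\downarrow0$, for all bounded $g\ge0$. Its efficiency bound is
\begin{equation}\label{defV}
V(f)=\max_g\big\{2\langle a,g\rangle-\|g\|_{L,f}^2\big\}=\|g^*\|_{L,f}^2,
\end{equation}
where the maximiser $g^*$ is the least favourable direction. An estimator is \emph{efficient at $f$} if
\[
\sqrt T\big(\hat\psi_T-\psi(f)\big)=W_T(g^*)+o_{\PP_f}(1).
\]

A class $\C\subset\F$ is \emph{stable} if $(\nu,\rho)$ stays in a compact subset of $\{\min_k\nu_k>0,\ r(\rho)<1\}$. This puts no restriction on the shape of the $h_{l,k}$. The constants $c,C>0$ are uniform over stable classes. When the derivative $a$ is bounded, they may depend on it.

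\section{Efficiency at a fixed parameter}\label{sec:point}

\subsection{Excursions and weights}

Let $\tau_0<\tau_1<\cdots$ be the times $t\ge0$ such that $N$ has a point at $t-A$ and none in $(t-A,t]$. After such a time the intensity does not involve earlier points. Since the intensity determines the law \cite{jacod}, the restrictions $X_i$ of $N$ to $(\tau_{i-1},\tau_i]$, shifted to start at $0$, are i.i.d.; see also \cite{costa,sulem}. We call them \emph{excursions}. A generic excursion has length $\ell$ and $\kappa$ points, and $\bar\tau=\E_f\ell\ge A$. All moments of $\ell+\kappa$ are bounded on stable classes (Lemma \ref{lem:moments}). The ergodic theorem gives
\begin{equation}\label{cycle}
\E_f\int_0^\ell F(w_t)\,dt=\bar\tau\,\E_fF(w_0),\qquad F\ge0,
\end{equation}
where the left side refers to an excursion and the right side to the stationary process. We write $P_n$ for the average over $X_1,\dots,X_n$.

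A \emph{weight} $\phi=(\phi^k_t)$ is a Borel function of $k$, of $t$ and of the points of the excursion before $t$. It defines a random variable $B\phi$ and a random array $D\phi$ by
\[
B\phi=\sum_k\int_0^\ell\phi^k_t\,dN^k_t,\qquad
(D\phi)_k(\circ)=\int_0^\ell\phi^k_t\,dt,\qquad
(D\phi)_k(l,x)=\int_0^\ell\phi^k_{s+x}\,dN^l_s .
\]
Every point $s$ of the excursion satisfies $s+A\le\ell$, so
\begin{equation}\label{adjoint}
\sum_k\int_0^\ell\phi^k_t\lambda^k_t(g)\,dt=\langle D\phi,g\rangle,\qquad
\|D\phi\|_\infty\le(\ell+\kappa)\|\phi\|_\infty .
\end{equation}
Set
\[
M_f\phi=B\phi-\langle D\phi,f\rangle,\qquad \D_f\phi=\E_fD\phi,\qquad\|\phi\|_f^2=\E_fB(\phi^2).
\]
The variable $M_f\phi$ is the integral of $\phi$ against the compensated process. By the martingale representation theorem for point processes \cite{jacod}, $M_f$ is an isometry from the weights with $\|\phi\|_f<\infty$ \emph{onto} the centred square integrable functions of an excursion. We write $\|\cdot\|_f$ for the $L_2(\PP_f)$ norm as well.

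Some weights use only the beginning of the excursion. Let $\sigma_1<\sigma_2$ be its first two points, with $\sigma_2=\infty$ if $\kappa=1$, and let $l_1$ be the mark of $\sigma_1$. For an array $b$, define the weight
\[
(\iota b)^k_t=b_k(\circ)\one_{t\le\sigma_1}+b_k(l_1,t-\sigma_1)\one_{\sigma_1<t\le\sigma_2\wedge\ell}.
\]
Put $Y(\circ)=\sigma_1$, $Y(l,x)=\one\{l_1=l,\ \sigma_2-\sigma_1\ge x\}$ and $y=\E_fY$. Then
\[
y(\circ)=\frac1{|\nu|},\qquad y(l,x)=\frac{\nu_l}{|\nu|}\exp\Big(-|\nu|x-\sum_k\int_0^xh_{l,k}\Big),
\]
so that $c\le y\le C$. Let $Ua$ be the array equal to $a$ on $E_1$, with $(Ua)_k(\circ)=a_k(\circ)-\int_{E_1}a_k$. It satisfies $\langle Ua,\bar g\rangle=\langle a,g\rangle$. Finally, let $R_fa=\iota(Ua/y)$.

\begin{lemma}\label{lem:geom}
\begin{enumerate}
\item[(i)] $c\langle g^2,1/\bar f\rangle\le\|g\|_{L,f}^2\le C\langle g^2,1/\bar f\rangle$.
\item[(ii)] $|\D_f\phi|_f\le C\|\phi\|_f$, $\ \|R_fa\|_f\le C|a|_f$ and $\D_fR_fa=a$.
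\item[(iii)] The weight $\phi^*=\lambda(g^*)/(\bar\tau\lambda(f))$ satisfies $\D_f\phi^*=a$ and $\bar\tau\|\phi^*\|_f^2=V(f)$. If $\D_f\eta=a$, then $\|\eta\|_f^2=\|\phi^*\|_f^2+\|\eta-\phi^*\|_f^2$.
\end{enumerate}
\end{lemma}

Part (i) is Lemma 2.1 of \cite{DR} with uniform constants. The results of this section are proved in Section \ref{sec:pf2}.

\subsection{Control variates}

The hazard of a second point of mark $k$, at lag $x$ after a first point of mark $l$, is $\bar f_k(l,x)$. The functional $\langle a,f\rangle$ can therefore be estimated by the Nelson--Aalen method:
\[
\tilde f_n(a)=P_nB(\iota\hat a),\qquad\text{where }\hat a=Ua/P_nY\text{ and }1/0=0 .
\]

\begin{lemma}\label{lem:NA}
For $n\ge9$, $\ \big\|\tilde f_n(a)-\langle a,f\rangle-P_nM_fR_fa\big\|_f\le C|a|_f/n$.
\end{lemma}

The parametric rate is thus elementary. But $\tilde f_n$ discards all but two points of each excursion, and the problem is to recover the information in the others. For even $n$, split the excursions into two halves, indicated by $'$ and $''$. For a bounded weight $\phi$, set
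\[
\Delta_n\phi=P_nB\phi-\tfrac12\tilde f'(P''D\phi)-\tfrac12\tilde f''(P'D\phi),\qquad
\delta_f\phi=M_f(\phi-R_f\D_f\phi).
\]
The statistic $\Delta_n\phi$ does not depend on $f$ and estimates zero.

\begin{lemma}\label{lem:cv}
For even $n\ge18$, $\ \|\Delta_n\phi-P_n\delta_f\phi\|_f\le C\|\phi\|_\infty/n$.
\end{lemma}

No smoothness is needed because each point passes through every age in $(0,A]$. This is why $D\phi$ is a bounded function, whose mean can be estimated at the parametric rate at every lag. In a regression with random design, the corresponding object is a Dirac mass.

\subsection{Attainment of the bound}

A sequence $\check\psi_n=\check\psi_n(X_1,\dots,X_n)$ is \emph{asymptotically linear} at $f$ if
\begin{equation}\label{AL}
\sqrt n\big(\check\psi_n-\psi(f)\big)=\sqrt nP_n\chi_f+o_{\PP_f}(1)
\end{equation}
for some centred square integrable $\chi_f$. We call it \emph{regular} if $\chi_f$ satisfies the usual gradient condition \cite[Section 25.3]{vdV}: its covariance with the score $M_f(\lambda(g)/\lambda(f))$ is $\langle a,g\rangle$ for every direction $g$. Writing $\chi_f=M_f\eta$, this means $\D_f\eta=a$, by \eqref{adjoint}.

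We now improve such an estimator. Let $\phi_1,\phi_2,\dots$ be the indicators of the sets in a countable algebra that generates the Borel sets of the domain of the weights. Their span is dense for $\|\cdot\|_f$, for every $f$, because $\|\cdot\|_f$ is the $L_2$ norm of a finite measure.

Let $m=\lceil\log T\rceil$, and let $q$ be the largest even integer such that $\tau_{q^2}\le T$. Put $n=q^2$ and $\Delta_n=(\Delta_n\phi_j)_{j\le m}$. Cut $X_1,\dots,X_n$ into $q$ batches of size $q$, and compute $\check\psi_q^{(i)}$ and $\Delta_q^{(i)}$ on the $i$-th batch. For $s\le q/2$, set
\[
S_s=\sqrt{q/2}\,\big(\check\psi_q^{(2s-1)}-\check\psi_q^{(2s)}\big),\qquad
Z_s=\sqrt{q/2}\,\big(\Delta_q^{(2s-1)}-\Delta_q^{(2s)}\big).
\]
Our estimator is
\begin{equation}\label{est}
\hat\psi_T=\check\psi_n-\hat b^\top\big(\hat G+I/m\big)^{-1}\Delta_n,\qquad
\hat G=\frac2q\sum_sZ_sZ_s^\top,\qquad
\hat b=\frac{\sum_s\sin(S_s)Z_s}{\sum_s\cos(S_s)},
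\end{equation}
and $\hat\psi_T=0$ when this is undefined. The form of $\hat b$ comes from Stein's identity $\E[\sin(S)Z]=\E[\cos S]\,\E[SZ]$ for centred Gaussian vectors. It allows us to assume neither moments nor a rate for the remainder in \eqref{AL}.

\begin{proposition}\label{prop:exp}
Suppose that \eqref{AL} holds uniformly over a stable class, on which the $\chi_f^2$ are uniformly integrable. Let $\delta=(\delta_f\phi_j)_{j\le m}$, let $\theta\in\mathbb R^m$ minimise
\begin{equation}\label{ridge}
\|\chi_f-\theta^\top\delta\|_f^2+|\theta|^2/m,
\end{equation}
and put $\zeta_{T,f}=\chi_f-\theta^\top\delta$. Then, uniformly over the class,
\[
\sqrt T\big(\hat\psi_T-\psi(f)\big)=\frac{\bar\tau}{\sqrt T}\sum_{i\le T/\bar\tau}\zeta_{T,f}(X_i)+o_{\PP_f}(1).
\]
\end{proposition}

\begin{theorem}\label{th:free}
The estimator \eqref{est} is efficient at every $f\in\F$ at which $\psi$ is differentiable and $\check\psi_n$ is regular and asymptotically linear.
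\end{theorem}

Neither the intensity nor the least favourable direction is estimated in \eqref{est}. In particular no regularity of Palm distributions, such as Conjecture 1 of \cite{DR}, is involved.

\subsection{Application to specific functionals}

By Lemmas \ref{lem:geom} and \ref{lem:NA}, $\tilde f_n(a)$ is regular and asymptotically linear whenever $|a|_f<\infty$. By Lemma \ref{lem:geom}(i), this is also the condition for the supremum in \eqref{defV} to be finite. We obtain the following.

\begin{corollary}\label{cor:linear}
Let $\psi(f)=\langle a,f\rangle$. The estimator \eqref{est} built on $\tilde f_n(a)$ is efficient at every $f\in\F$ where the efficiency bound is finite. In particular $\nu$ and $\rho$ are estimated efficiently at every $f\in\F$.
\end{corollary}

For the quadratic functional, we recover the threshold found by Bickel and Ritov \cite{BR} for densities. No assumption is made on the other interaction functions.

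\begin{corollary}\label{cor:quad}
Let $\psi(f)=\int h_{l,k}^2$.
\begin{enumerate}
\item[(i)] There is an estimator which is efficient at every $f$ such that $h_{l,k}$ is $\beta$-H\"older for some $\beta>1/4$. It is uniformly $\sqrt T$-consistent on the stable classes where such a H\"older norm is bounded.
\item[(ii)] For $0<\beta<1/4$, there is a stable class with bounded $\beta$-H\"older norms on which no estimator converges uniformly faster than $T^{-4\beta/(4\beta+1)}$.
\end{enumerate}
\end{corollary}

\section{Main results on uniform efficiency}\label{sec:unif}

In this section and the next, we fix $k$ and consider
\begin{equation}\label{basic}
\psi(f)=\nu_k\qquad\text{or}\qquad\psi(f)=\sum_l\int_0^Aa_k(l,x)h_{l,k}(x)\,dx,
\end{equation}
where $a_k$ is bounded and not almost everywhere zero. The second case includes $\rho_{l,k}$. In both cases $\psi(f)=\langle a,f\rangle$ with $a_j=0$ for $j\ne k$. By Lemma \ref{lem:geom}(i), $c\le V\le C$ on stable classes.

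We write $f_n\wto f$ if $f_n,f\in\F$ and $\langle b,f_n\rangle\to\langle b,f\rangle$ for every bounded array $b$. A class is \emph{admissible} if it is stable and its interaction functions are uniformly integrable, for instance uniformly bounded. By the Dunford--Pettis theorem, a class is admissible if and only if each of its sequences has a subsequence converging in this sense to a point of $\F$.

We measure an estimator $\psi_T$ on a class $\C$ by
\[
\mathcal R(\psi_T,\C)=\sup_{g,z}\ \limsup_{T\to\infty}\ \sup_{f\in\C}\
\frac{\E_{f+g/\sqrt T}\Big[z\wedge T\big(\psi_T-\psi(f+g/\sqrt T)\big)^2\Big]}{V(f)},
\]
where $g$ ranges over the bounded nonnegative arrays and $z$ over $(0,\infty)$. If $\C$ is a single point, this is the usual local asymptotic risk divided by its lower bound. The perturbations $g$ rule out superefficiency, so that $\mathcal R\ge1$. We say that $\psi_T$ is \emph{uniformly efficient} on $\C$ if $\mathcal R(\psi_T,\C)=1$.

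\begin{theorem}\label{th:price}
Let $\psi$ be as in \eqref{basic} and let $\C$ be admissible.
\begin{enumerate}
\item[(i)] The minimum of $\mathcal R(\psi_T,\C)$ over all estimators is
\[
\Lambda(\C)=\sup\Big\{\frac{V(f)}{\liminf_nV(f_n)}:\ f_n\in\C,\ f\in\F,\ f_n\wto f\Big\}.
\]
It is attained by the estimator of Corollary \ref{cor:linear}, which does not depend on $\C$.
\item[(ii)] A uniformly efficient estimator on $\C$ exists if and only if $\{(h_{l,k})_{l\in[K]}:f\in\C\}$ is relatively compact in $L_1$.
\end{enumerate}
\end{theorem}

Uniform efficiency thus holds on stable H\"older balls of any positive order, and on stable classes of uniformly bounded monotone functions. It fails for $K=1$, fixed $\nu$, and the class $h_n(x)=h_0+\eps\sin(nx)$, $n\ge1$, where $0<h_0<1/A$ is a constant. This is so however small $\eps>0$ is, and although each $h_n$ is analytic.

Even without compactness, the largest value of the bound still gives the exact minimax risk. Let $\xi$ be a standard Gaussian variable.

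\begin{corollary}\label{cor:band}
Let $f^-,f^+\in\F$ satisfy $\inf(f^+-f^-)>0$, and let $\C=\{f:f^-\le f\le f^+\}$. No estimator is uniformly efficient on $\C$. Nevertheless, for every $z>0$,
\[
\lim_{T\to\infty}\ \inf_{\psi_T}\ \sup_{f\in\C}\E_f\big[z\wedge T(\psi_T-\psi(f))^2\big]=\E\big[z\wedge(\xi^2\max_\C V)\big].
\]
\end{corollary}

These results are proved in Section \ref{sec:pf3}.

\section{Regularity of the efficiency bound}\label{sec:bound}

Part (ii) of Theorem \ref{th:price} comes from the following property of $V$.

\begin{theorem}\label{th:rigid}
Let $\psi$ be as in \eqref{basic} and let $f_n\wto f$. Then $\limsup_nV(f_n)\le V(f)$. Moreover, $V(f_n)\to V(f)$ if and only if $\|f_{n,k}-f_k\|_{L_1(E)}\to0$.
\end{theorem}

This resembles the passage from weak to strong convergence for strictly convex integral functionals \cite{visintin}. However $V$ is not an integral functional of $f$, and the statement depends on $\psi$. It is false for the mean rate $\mu_k$, whose bound depends only on $(\nu,\rho)$. The proof shows that oscillations can leave $V$ unchanged only when the efficient weight $\phi^*$ is constant, as it is for $\mu_k$.

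We next compute how far $V$ can drop. Define
\begin{equation}\label{lower}
\underline V(f)=\nu_k\sup_{g\text{ bounded}}\big\{2\langle a,g\rangle-\E_f\lambda^k_0(g)^2\big\}
+\sum_l\frac1{\mu_l}\int_0^Aa_k(l,x)^2h_{l,k}(x)\,dx .
\end{equation}
The first term is the variance in a least squares problem with constant noise level $\nu_k$. The second is the variance with which the interaction part of $\psi$ would be estimated if the parent of each point were observed.

\begin{theorem}\label{th:envelope}
For every $f\in\F$,
\[
\inf\big\{\liminf_nV(f_n):f_n\wto f\big\}=\underline V(f).
\]
If $f$ is bounded, the infimum can be restricted to uniformly bounded sequences.
\end{theorem}

\begin{corollary}\label{cor:rho}
Let $K=1$ and $\psi(f)=\rho$. Then $\underline V$ is given by \eqref{closed}. For fixed $h$,
\[
\liminf_{\nu\to\infty}\frac{V(f)}{\underline V(f)}\ge\frac1{1-\rho}.
\]
Consequently $\Lambda(\C)$ takes arbitrarily large values on stable, uniformly bounded classes.
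\end{corollary}

The proofs are in Section \ref{sec:pf4}.

\section{Discussion}\label{sec:disc}

The bound of \cite{DR} is sharp for linear functionals throughout the model. It is uniformly sharp on an admissible class exactly when the relevant interaction functions are relatively compact. The obstruction has a simple interpretation. Fast oscillations of $h$ help to identify the parent of each point, which lowers the bound. But with a given amount of data, sufficiently fast oscillations cannot be learned, so no estimator can take advantage of all of them.

Our results are frequentist and do not give a Bernstein--von Mises theorem for rough functions. The estimator \eqref{est} is designed for the proofs. Excursions are long when $|\nu|A$ is large, and we make no claim about moderate $T$. We do not treat classes that fail to be uniformly integrable, nor the case $\beta=1/4$ in Corollary \ref{cor:quad}. Finally, both Lemma \ref{lem:cv} and the weak continuity of the law use the linearity of the intensity, so our arguments do not extend to nonlinear Hawkes processes.

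\section{Proofs of Section \ref{sec:point}}\label{sec:pf2}

\subsection{Proofs of the lemmas}

\begin{proof}[Proof of Lemma \ref{lem:geom}]
(i) Within an excursion, the Cauchy--Schwarz inequality gives
\[
\lambda^k_t(g)^2\le\lambda^k_t(g^2/\bar f)\,\lambda^k_t(\bar f)\le(1+\kappa)\,\lambda^k_t(g^2/\bar f)\,\lambda^k_t(f).
\]
By \eqref{cycle} and \eqref{adjoint}, $\bar\tau\|g\|_{L,f}^2\le\E_f[(1+\kappa)(\ell+\kappa)]\langle g^2,1/\bar f\rangle$. Keeping only the times $t\le\sigma_2\wedge\ell$ gives $\bar\tau\|g\|_{L,f}^2\ge\langle y,\bar g^2/\bar f\rangle$. The lower bound follows, since $g_k^2\le2\bar g_k^2+2\bar g_k(\circ)^2$ on $E_1$ and $1/\bar f\le C$.

(ii) By \eqref{adjoint}, $\langle\D_f\phi,g\rangle$ is the inner product of the weights $\phi$ and $\lambda(g)/\lambda(f)$. The latter has squared norm $\bar\tau\|g\|_{L,f}^2$. Hence
\[
|\langle\D_f\phi,g\rangle|\le C\|\phi\|_f\langle g^2,1/\bar f\rangle^{1/2},
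\]
and the same bound for $|\phi|$ and $|g|$ justifies the use of Fubini's theorem. The first claim follows by duality. Next, $\langle D\iota b,g\rangle=\langle Yb,\bar g\rangle$. Therefore $\langle\D_fR_fa,g\rangle=\langle Ua,\bar g\rangle=\langle a,g\rangle$, and $\|R_fa\|_f^2=\langle(Ua)^2/y,\bar f\rangle\le C|a|_f^2$.

(iii) The maximiser in \eqref{defV} satisfies $\langle g^*,g\rangle_{L,f}=\langle a,g\rangle$ for all $g$, which is the identity $\D_f\phi^*=a$. The norm of $\phi^*$ is given by \eqref{cycle}. If $\D_f\eta=a$, the inner product of $\eta-\phi^*$ and $\phi^*$ is $\langle\D_f(\eta-\phi^*),g^*\rangle/\bar\tau=0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:NA}]
Put $b=Ua$ and $Y_n=P_nY$. We have $|b|_f\le C|a|_f$, and we may treat each $k$ separately. The contribution of $\circ$ to the remainder is
\[
b_k(\circ)\,P_n\big(\one_{l_1=k}-\nu_k\sigma_1\big)\big(1/Y_n(\circ)-1/y(\circ)\big).
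\]
The first random factor is a centred average, and $Y_n(\circ)$ is an average of exponential variables. For $n\ge9$ both random factors have $L_4$ norm at most $C/\sqrt n$, which suffices.

Now fix $l$. Let $\mathsf N(x)$ count the excursions with first mark $l$, second mark $k$ and $\sigma_2-\sigma_1\le x$. In the variable $x$, it has intensity $nY_n(l,x)\bar f_k(l,x)$. Let $\mathsf M$ be the associated martingale. Omitting the indices, the contribution of $\{l\}\times(0,A]$ is
\[
\frac1n\int_0^Ab\,\one_{Y_n>0}\Big(\frac1{Y_n}-\frac1y\Big)d\mathsf M-\int_0^Ab\bar f\,\one_{Y_n=0}\,dx .
\]
The first term has second moment
\[
\frac1n\int_0^A\frac{b^2\bar f}{y^2}\,\E_f\Big[\one_{Y_n>0}\frac{(Y_n-y)^2}{Y_n}\Big]dx .
\]
Since $nY_n$ is binomial with parameter $y\ge c$, the expectation is at most $2/n+n\PP_f(Y_n<y/2)\le C/n$. By the Cauchy--Schwarz inequality, the second term has second moment at most $C|b|_f^2(1-c)^n$.
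\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cv}]
Assume $\|\phi\|_\infty\le1$. Let $b=\D_f\phi$, $b'=P'D\phi$ and $b''=P''D\phi$. By \eqref{adjoint}, the variance of $b''$ at any point is at most $C/n$. Since $\bar f$ has bounded integral,
\[
\E_f|b''-b|_f^2\le C/n,\qquad\E_f|b''|_f^2\le C.
\]
We apply Lemma \ref{lem:NA} to the first half, conditionally on the second. Up to a remainder of norm at most $C/n$,
\[
\tilde f'(b'')=\langle b'',f\rangle+P'M_fR_fb+P'M_fR_f(b''-b).
\]
The last term has second moment at most $(C/n)\E_f|b''-b|_f^2\le C/n^2$. The same holds with the two halves exchanged. It remains to observe that $P_nB\phi-\frac12\langle b'+b'',f\rangle=P_nM_f\phi$.
\end{proof}

\subsection{Proofs of Proposition \ref{prop:exp} and Theorem \ref{th:free}}

\begin{proof}[Proof of Proposition \ref{prop:exp}]
All estimates below are uniform over the class. In the first two steps $n=q^2$ is deterministic and of order $T$. We write $\chi=\chi_f$. By \eqref{adjoint} and the bounds on $y$,
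\begin{equation}\label{envelope}
|\delta_f\phi_j|\le C(\ell+\kappa)\qquad\text{for all }j.
\end{equation}

\emph{Step 1: the sine.} For a centred function $u$ of an excursion, let
\[
\J u=\frac1{\sqrt{2q}}\sum_{i=1}^q\big(u(X_i)-u(X_{q+i})\big).
\]
The map $\J$ is an isometry. Hence there is a centred $\chi_q$ such that $\E_f[\sin(S_1)\J u]=\E_f[\chi_qu]$ for all $u$. Put $p=\exp(-\|\chi\|_f^2/2)$, which is bounded away from zero. We claim that
\begin{equation}\label{sine}
\|\chi_q-p\chi\|_f\to0 .
\end{equation}
Let $\|u\|_f\le1$. By \eqref{AL}, $S_1=\J\chi+o_\PP(1)$, so $\|\sin S_1-\sin\J\chi\|_f\to0$. Let $S^-=\J\chi-\chi(X_1)/\sqrt{2q}$, which is independent of $X_1$. By symmetry,
\[
\E_f[\sin(\J\chi)\J u]=\sqrt{2q}\,\E_f\big[(\sin\J\chi-\sin S^-)u(X_1)\big].
\]
The variable $\sqrt{2q}(\sin\J\chi-\sin S^-)$ differs from $\chi(X_1)\cos S^-$ by at most
\[
|\chi(X_1)|\min\big(2,|\chi(X_1)|/\sqrt{2q}\big),
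\]
which tends to zero in $L_2$ by uniform integrability. The central limit theorem gives $\E_f\cos S^-=p+o(1)$. Thus $\E_f[\chi_qu]=p\,\E_f[\chi u]+o(1)$ uniformly in $u$, which is \eqref{sine}. Since the $S_s$ are i.i.d., we also have $\hat p:=(2/q)\sum_s\cos S_s=p+o_\PP(1)$.

\emph{Step 2: the coefficients.} Let $G=\E_f\delta\delta^\top$ and $\theta(u)=(G+I/m)^{-1}\E_f[u\delta]$, so that $\theta=\theta(\chi)$. From $\|\theta(u)^\top\delta\|_f^2\le\E_f[u\,\theta(u)^\top\delta]$ we get
\begin{equation}\label{contract}
\|\theta(u)^\top\delta\|_f\le\|u\|_f .
\end{equation}
By Lemma \ref{lem:cv}, each coordinate of $Z_1-\J\delta$ has norm at most $Cq^{-1/2}$. By \eqref{envelope}, the coordinates of $\J\delta$ have bounded fourth moments. It follows that every entry of
\[
\hat G-G\qquad\text{and}\qquad\frac2q\sum_s\sin(S_s)Z_s-\E_f[\chi_q\delta]
\]
has $L_1$ norm at most $Cq^{-1/2}$. The matrices $(\hat G+I/m)^{-1}$ and $(G+I/m)^{-1}$ have norm at most $m$. Therefore
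\[
\hat\theta:=(\hat G+I/m)^{-1}\hat b=\theta(\chi_q)/\hat p+O_\PP(m^4q^{-1/2}).
\]
Moreover $|\hat\theta|=O_\PP(m^{3/2})$, $\sqrt n|P_n\delta|=O_\PP(m^{1/2})$ and $\sqrt n|\Delta_n-P_n\delta|=O_\PP((m/n)^{1/2})$. As $m=O(\log q)$, we obtain
\[
\sqrt n\,\hat\theta^\top\Delta_n-\sqrt n\,\theta^\top P_n\delta
=\Big(\frac1{\hat p}\,\theta(\chi_q-p\chi)+\Big(\frac p{\hat p}-1\Big)\theta\Big)^{\!\top}\sqrt nP_n\delta+o_\PP(1).
\]
The vectors $\theta(\chi_q-p\chi)$ and $\theta$ are deterministic. By \eqref{sine} and \eqref{contract}, the right side is $o_\PP(1)$. Thus $\sqrt n(\hat\psi_T-\psi(f))=\sqrt nP_n\zeta_{T,f}+o_\PP(1)$.

\emph{Step 3: the random sample size.} By Lemma \ref{lem:moments} and Chebyshev's inequality, the number $n$ used in \eqref{est} is $T/\bar\tau+O_\PP(\sqrt T)$. For fixed $H$, the number of squares within distance $H\sqrt T$ of $T/\bar\tau$ is bounded. The expansion of Step 2 therefore holds for the random $n$, by a union bound. Finally, $\|\zeta_{T,f}\|_f\le\|\chi\|_f$ by \eqref{ridge}. Kolmogorov's maximal inequality shows that the sums of $\zeta_{T,f}(X_i)$ over $i\le n$ and over $i\le T/\bar\tau$ differ by $O_\PP(T^{1/4})$.
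\end{proof}

\begin{proof}[Proof of Theorem \ref{th:free}]
Write $\chi_f=M_f\eta$ with $\D_f\eta=a$. Since $\D_f(\eta-\phi^*)=0$, we have
\[
\chi_f-\delta_f(\eta-\phi^*)=M_f\phi^*.
\]
The operator $\delta_f$ is bounded by Lemma \ref{lem:geom}(ii), and the span of the $\phi_j$ is dense. Comparing $\theta$ in \eqref{ridge} with fixed finitely supported vectors, we get $\limsup_T\|\zeta_{T,f}\|_f\le\|\phi^*\|_f$. On the other hand $\D_f(\phi_j-R_f\D_f\phi_j)=0$, so $\zeta_{T,f}=M_f\eta_T$ with $\D_f\eta_T=a$. Lemma \ref{lem:geom}(iii) gives $\|\zeta_{T,f}-M_f\phi^*\|_f\to0$.

Let $\mathsf W(t)=\sqrt t\,W_t(g^*)$. Proposition \ref{prop:exp}, applied to the class $\{f\}$, now yields
\[
\sqrt T\big(\hat\psi_T-\psi(f)\big)=T^{-1/2}\big(\mathsf W(\tau_{\lfloor T/\bar\tau\rfloor})-\mathsf W(\tau_0)\big)+o_\PP(1).
\]
The martingale $\mathsf W$ has variance $V(f)$ per unit time. Since $\tau_0=O_\PP(1)$ and $\tau_{\lfloor T/\bar\tau\rfloor}=T+O_\PP(\sqrt T)$, Doob's inequality shows that the right side is $W_T(g^*)+o_\PP(1)$.
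\end{proof}

\subsection{Proof of Corollary \ref{cor:quad}}

Write $h=h_{l,k}$. We identify a function on $(0,A]$ with the array which vanishes outside the entry $(l,k)$.

(i) We may assume $\beta\le1$. Let $e_1,\dots,e_J$ be the orthonormal histogram basis with $J=\lfloor n/\log n\rfloor$ equal bins, and let $h_J$ be the projection of $h$. Put $\check\psi_n=\sum_j\tilde f'(e_j)\tilde f''(e_j)$. Let $d'(b)=\tilde f'(b)-\langle b,f\rangle$, and define $d''$ in the same way. As $h$ is bounded, Lemma \ref{lem:NA} gives $\E_fd'(b)^2\le C\|b\|_2^2/n$. Now
\[
\check\psi_n-\psi(f)=d'(h_J)+d''(h_J)+d'\Big(\sum_jd''(e_j)e_j\Big)-\|h-h_J\|_2^2 .
\]
By independence, the third term has second moment $O(J/n^2)=o(1/n)$. The fourth is $O(J^{-2\beta})=o(n^{-1/2})$. The first two add up to $P_nM_fR_f(2h)+o_\PP(n^{-1/2})$. So $\check\psi_n$ is regular and asymptotically linear, uniformly over the stated classes, with $|\chi_f|\le C(\ell+\kappa)$. Theorem \ref{th:free} and Proposition \ref{prop:exp} apply.

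(ii) We reduce the problem to the classical argument for densities. Take $f^0$ with constant interaction functions and $h^0>0$. Let $\varphi\ne0$ be smooth, supported in $(0,1)$, of integral zero and bounded by one. For signs $s_1,\dots,s_J$, replace $h^0$ by
\[
h^s(x)=h^0\Big(1+\eps\sum_js_j\varphi(Jx/A-j+1)\Big),\qquad J=\lceil T^{2/(4\beta+1)}\rceil,\quad\eps=c_0J^{-\beta}.
\]
The H\"older norms are bounded, $(\nu,\rho)$ is unchanged, and $\psi$ increases by a fixed multiple of $\eps^2$.

Reveal the skeleton and the delays, as defined in the proof of Lemma \ref{lem:weak}. The law of the skeleton does not depend on $s$, and its number $n_e$ of edges of type $(l,k)$ has mean $O(T)$. Given the skeleton, the corresponding delays are i.i.d.\ with density $h^s/\rho_{l,k}$. Hence the conditional $\chi^2$ divergence between the uniform mixture over $s$ and the law under $f^0$ is at most
\[
\cosh(n_e\eps^2/J)^J-1\le\exp\big(n_e^2\eps^4/(2J)\big)-1\le\exp\big(c_0^4n_e^2/(2T^2)\big)-1 .
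\]
For small $c_0$, the total variation distance is thus at most $1/2$. Le Cam's two-point argument gives the lower bound $\eps^2\asymp T^{-4\beta/(4\beta+1)}$. \qed

\section{Proofs of Section \ref{sec:unif}}\label{sec:pf3}

Let $\hat\psi_T$ be the estimator of Corollary \ref{cor:linear}. We first show that, if $f_n\wto f$ and $T_n\to\infty$, then
\begin{equation}\label{upper}
\limsup_n\E_{f_n}\big[z\wedge T_n(\hat\psi_{T_n}-\psi(f_n))^2\big]\le\E\big[z\wedge V(f)\xi^2\big].
\end{equation}
Here $\chi_{f_n}=M_{f_n}R_{f_n}a$ is bounded by $C(\ell+\kappa)$. By Lemma \ref{lem:NA}, Proposition \ref{prop:exp} applies to the class $\{f_n\}$. Write $\zeta_n=\zeta_{T_n,f_n}$, and let $\bar\tau_n$ be the mean length of an excursion under $f_n$. By \eqref{ridge}, $|\theta|^2\le Cm$, so \eqref{envelope} gives $\E_{f_n}|\zeta_n|^3\le Cm^3$. Also $v_n:=\bar\tau_n\|\zeta_n\|_{f_n}^2\ge V(f_n)\ge c$, by Lemma \ref{lem:geom}(iii). By the Berry--Esseen theorem,
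\[
\sqrt{T_n/v_n}\,\big(\hat\psi_{T_n}-\psi(f_n)\big)\to\xi\qquad\text{in law.}
\]

Let $\phi$ be in the span of the $\phi_j$. Then $\chi_{f_n}+\delta_{f_n}\phi=M_{f_n}\eta_n$, with $\eta_n$ as in Lemma \ref{lem:transport}. That lemma and \eqref{ridge} give
\[
\limsup_n\|\zeta_n\|_{f_n}\le\|\phi^*\|_f+C\|\phi-\phi^*\|_f .
\]
We let $\phi\to\phi^*$ and use $\bar\tau_n\to\bar\tau$ (Lemma \ref{lem:weak}). This gives $\limsup_nv_n\le V(f)$ and proves \eqref{upper}.

\begin{proof}[Proof of Theorem \ref{th:price}]
(i) Fix $g$ and $z$. Choose $T_n\to\infty$ and $f_n\in\C$ along which the limit superior in $\mathcal R(\hat\psi_T,\C)$ is attained. Passing to a subsequence, we have $f_n\wto f$ and $V(f_n)\to v$. Then $f_n+g/\sqrt{T_n}\wto f$. By \eqref{upper}, the limit superior is at most $V(f)/v\le\Lambda(\C)$.

Conversely, let $\psi_T$ be any estimator. Let $f_n\in\C$ satisfy $f_n\wto f$ and $V(f_n)\to v$. Fix $g$, $z$ and a large $T$, and let $n\to\infty$. The loss is Lipschitz and $\psi(f_n)\to\psi(f)$. So, by Lemma \ref{lem:weak}, the risk at $f_n+g/\sqrt T$ converges to the risk at $f+g/\sqrt T$. Hence
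\[
\mathcal R(\psi_T,\C)\ge\frac1v\sup_{g,z}\limsup_T\E_{f+g/\sqrt T}\big[z\wedge T(\psi_T-\psi(f+g/\sqrt T))^2\big]\ge\frac{V(f)}v,
\]
where the last inequality is Lemma \ref{lem:LAM}.

(ii) Suppose that the set is relatively compact. Then $f_n\wto f$ with $f_n\in\C$ implies $f_{n,k}\to f_k$ in $L_1$, and $\Lambda(\C)=1$ by Theorem \ref{th:rigid}. Otherwise there is a sequence in $\C$ such that $(f_{n,k})_n$ has no subsequence converging in $L_1$. We may assume that $f_n\wto f$. Theorem \ref{th:rigid} gives $\liminf_nV(f_n)<V(f)$, so $\Lambda(\C)>1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:band}]
The class is admissible and weakly closed, and it fails the compactness condition of Theorem \ref{th:price}(ii). By Theorem \ref{th:rigid}, $V$ attains its maximum at some $f\in\C$. The upper bound follows from \eqref{upper}. For the lower bound, let $f^t=(1-t)f+tf^-$ with $0<t<1$. For every bounded $g\ge0$, $f^t+g/\sqrt T$ belongs to $\C$ for large $T$. We apply Lemma \ref{lem:LAM} at $f^t$ and let $t\to0$. By Theorem \ref{th:rigid}, $V(f^t)\to V(f)$.
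\end{proof}

\section{Proofs of Section \ref{sec:bound}}\label{sec:pf4}

The LAN norm is a sum over the components, so only the $k$-th components of $g^*$ and $\phi^*$ are nonzero. The same will hold for all directions and weights in this section, and we drop the index $k$. We write $\nu=\nu_k$, $h(l,x)=h_{l,k}(x)$ and $\mu(l,x)=\mu_l$. Note that $\D_f1$ equals $\bar\tau$ at $\circ$ and $\bar\tau\mu$ on $E_1$.

\subsection{Proof of Theorem \ref{th:rigid}}

\emph{Step 1: upper semicontinuity.} With $\eta_n$ as in Lemma \ref{lem:transport}, Lemma \ref{lem:geom}(iii) gives $V(f_n)\le\bar\tau_n\|\eta_n\|_{f_n}^2$. Letting $n\to\infty$ and then $\phi\to\phi^*$, we get $\limsup_nV(f_n)\le V(f)$.

\emph{Step 2: strong convergence is sufficient.} Let $d_n=f_{n,k}-f_k$ and suppose that $\|d_n\|_1\to0$. For bounded $g$, by \eqref{adjoint},
\[
\E_{f_n}\int_0^\ell\lambda_t(g)^2\Big|\frac1{\lambda_t(f_n)}-\frac1{\lambda_t(f)}\Big|dt
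\le C\|g\|_\infty^2\,\E_{f_n}\big[(1+\kappa)^2(\ell+\kappa)\big]\|d_n\|_1\to0 .
\]
Together with Lemma \ref{lem:weak}, this gives $\|g\|_{L,f_n}\to\|g\|_{L,f}$. Bounded directions are dense, so \eqref{defV} yields $\liminf_nV(f_n)\ge V(f)$.

\emph{Step 3: the efficient weights are close.} From now on we assume $V(f_n)\to V(f)$ and prove that $\|d_n\|_1\to0$. If $h=0$ a.e., this follows from weak convergence and nonnegativity. So we assume that $h$ is not a.e.\ zero.

The weight $\phi^*$ is a function of the window. Let $\phi^{H}$ be its truncation to $[-H,H]$, and let $\eps_H=\|\phi^H-\phi^*\|_f$, which tends to $0$ as $H\to\infty$. Let $\phi^*_n$ be the efficient weight at $f_n$, and define $\eta_n$ from $\phi^H$ as in Lemma \ref{lem:transport}. Our assumption means that $\|\phi_n^*\|_{f_n}\to\|\phi^*\|_f$. By Lemma \ref{lem:geom}(iii),
\[
\limsup_n\|\eta_n-\phi_n^*\|_{f_n}^2=\limsup_n\big(\|\eta_n\|_{f_n}^2-\|\phi^*_n\|_{f_n}^2\big)\le C\eps_H .
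\]
Using Lemma \ref{lem:transport} again, we obtain
\begin{equation}\label{close}
\limsup_n\|\phi^H-\phi_n^*\|_{f_n}\le C\sqrt{\eps_H}.
\end{equation}

\emph{Step 4: windows with two points.} For a function $F$ of the window and $e,e'\in E_1$, put
\[
\nabla F(e,e')=F(\{e,e'\})-F(\{e\})-F(\{e'\})+F(\emptyset).
\]
On stable classes we have
\begin{equation}\label{occupation}
\|\nabla F\|_{L_1(E_1^2)}\le C\,\E_f\int_0^\ell|F(w_t)|\,dt .
\end{equation}
Indeed, the mean occupation measure of $w_t$ gives mass $y(\circ)$ to $\emptyset$ and has density at least $y(e)$ at $\{e\}$. Consider the window $\{(l,x),(l',x')\}$ with $x'<x$. It is visited when the first two points have marks $l,l'$ and lag $x-x'$, and no third point arrives within time $x'$ of the second. So the density there is at least
\[
\frac{\nu_l\nu_{l'}}{|\nu|}\exp\Big(-|\nu|A-2\sum_{i,j}\rho_{i,j}\Big)\ge c,
\]
where $|\nu|$ is still the sum of all background rates. This proves \eqref{occupation}.

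The product $\phi^*_n\lambda(f_n)$ is of the form $\lambda(g)$, and $\nabla\lambda(g)=0$. We apply \eqref{occupation} at $f_n$ to $F=(\phi^H-\phi_n^*)\lambda(f_n)$. With the Cauchy--Schwarz inequality, this gives
\[
\|\nabla(\phi^H\lambda(f_n))\|_1\le C\|\phi^H-\phi_n^*\|_{f_n}.
\]
In the same way $\|\nabla(\phi^H\lambda(f))\|_1\le C\eps_H$. By \eqref{close}, $\limsup_n\|\nabla(\phi^H\lambda(d_n))\|_1\le C\sqrt{\eps_H}$.

Let $u_H(e,e')=\phi^H(\{e,e'\})-\phi^H(\{e\})$. A direct computation gives
\[
\nabla(\phi^H\lambda(d_n))(e,e')=d_n(e)u_H(e,e')+d_n(e')u_H(e',e)+d_n(\circ)\nabla\phi^H(e,e').
\]
Multiply by $\operatorname{sgn}d_n(e)\operatorname{sgn}u_H(e,e')$ and integrate over $E_1^2$. The third term tends to zero because $d_n(\circ)\to0$. The second is bounded by
\[
\int_{E_1}\Big|\int_{E_1}d_n(e')\,u_H(e',e)\operatorname{sgn}u_H(e,e')\,de'\Big|\,de,
\]
which tends to zero by weak convergence and dominated convergence. Setting $U_H(e)=\int_{E_1}|u_H(e,e')|\,de'$, we get
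\[
\limsup_n\int_{E_1}|d_n|\,U_H\le C\sqrt{\eps_H}.
\]
As $H$ increases, $|u_H|$ increases to $|u_\infty|$, defined from $\phi^*$, and $U_H$ increases to $U_\infty$. So the left side is nondecreasing in $H$, while the right side tends to zero. Therefore $\int|d_n|U_H\to0$ for every $H$.

Suppose that $U_\infty>0$ a.e. Then the measure of $\{U_H<1/H\}$ tends to zero as $H\to\infty$. Since $(d_n)$ is uniformly integrable, we conclude that $\|d_n\|_1\to0$.

\emph{Step 5: $U_\infty>0$ almost everywhere.} Suppose that $U_\infty=0$ on a set $O\subset E_1$ of positive measure. Write $\phi^*=\lambda(g)/\lambda(f)$. For $e\in O$, put $c_e=\phi^*(\{e\})$. Then $\phi^*(\{e,e'\})=c_e$ for a.e.\ $e'$, and so
\[
g(\circ)+g(e)=c_e\big(\nu+h(e)\big),\qquad g(e')=c_eh(e')\quad\text{for a.e. }e'.
\]
As $h$ is not a.e.\ zero, the second identity shows that $c_e=c_*$ does not depend on $e$. Taking $e\in O$ with $g(e)=c_*h(e)$ in the first identity gives $g(\circ)=c_*\nu$. Hence $\phi^*=c_*$ and $a=c_*\D_f1$. Such an $a$ vanishes either everywhere or nowhere on $E$, which contradicts \eqref{basic}. \qed

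\subsection{Proof of Theorem \ref{th:envelope}}

\emph{Lower bound.} Let $g$ be bounded. Let $g'=ah/\mu$ on $E_1$, with $g'(\circ)=0$. By the Cauchy--Schwarz inequality,
\[
\frac{\lambda_0(\nu g+g')^2}{\lambda_0(f)}\le\nu\lambda_0(g)^2+\sum_{e\in w_0}\frac{a(e)^2h(e)}{\mu(e)^2}.
\]
Taking the direction $\nu g+g'$ in \eqref{defV}, we find
\[
V(f)\ge\nu\big\{2\langle a,g\rangle-\E_f\lambda_0(g)^2\big\}+\int_{E_1}a^2h/\mu .
\]
By \eqref{cycle} and Lemma \ref{lem:weak}, the right side is continuous along weakly convergent sequences. So $f_n\wto f$ implies $\liminf_nV(f_n)\ge\underline V(f)$.

\emph{The oscillating sequence.} Fix $\eps\in(0,1)$. Let $\Omega_n$ be the set of $x\in(0,A]$ such that the fractional part of $nx^2$ is less than $\eps$. We also write $\Omega_n$ for $[K]\times\Omega_n$. Put $s_n=\one_{\Omega_n}-\eps\one_{(0,A]}$. The $j$-th Fourier coefficient of $\one_{[0,\eps)}$ on the unit circle is $O(1/|j|)$. By van der Corput's lemma, $\int_0^Ae^{2\pi ijnx^2+itx}dx=O(|jn|^{-1/2})$ uniformly in $t$. Summing over $j\ne0$, we see that the Fourier transform of $s_n$ satisfies
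\begin{equation}\label{fourier}
\|\hat s_n\|_\infty\le Cn^{-1/2}.
\end{equation}
In particular $\int s_nb\to0$ for every integrable $b$. Define $f_n$ from $f$ by replacing $h$ with $h\one_{\Omega_n}/\eps$. Then $f_n\in\F$ for large $n$ and $f_n\wto f$. The sequence is uniformly bounded if $f$ is bounded.

We need to know that two points rarely have their ages in $\Omega_n$ at the same time. Let $\pi_n$ be the density on $[-A,A]$ of the mean number, under $f_n$, of ordered pairs of distinct points of an excursion with a given difference. Put
\[
p_n(x)=\int\one_{\Omega_n}(x+t)\pi_n(t)\,dt\le C\eps+|r_n(x)|,\qquad r_n(x)=\int s_n(x+t)\pi_n(t)\,dt .
\]
By Lemma \ref{lem:weak}, $\pi_n$ converges weakly in $L_1$, so it is uniformly integrable. The part of $r_n$ coming from $\pi_n\one_{\pi_n>H}$ is therefore uniformly small for large $H$. For fixed $H$, the remaining part tends to zero in $L_2$, by \eqref{fourier} and Plancherel's identity. Thus $r_n$ is bounded and tends to zero in measure. Since $(\bar f_n)$ is uniformly integrable,
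\begin{equation}\label{collision}
\limsup_n\int_{E_1}p_n^2\,\bar f_n\le C\eps^2 .
\end{equation}

\emph{Upper bound.} The proof of Lemma \ref{lem:geom}, with constant denominators, shows that $\E_f\lambda_0(g)^2\asymp\|g\|_{L_2(E)}^2$ and that $\|\D_f\phi\|_{L_2(E)}^2\le C\E_f\int_0^\ell\phi_t^2dt$. Hence the supremum in \eqref{lower} equals $\langle a,\gamma\rangle$, where $\gamma\in L_2(E)$ solves $\E_f[\lambda_0(\gamma)\lambda_0(g)]=\langle a,g\rangle$ for all $g$. The weight $\phi^0=\lambda(\gamma)/\bar\tau$ satisfies
\[
\D_f\phi^0=a,\qquad\bar\tau\,\E_f\int_0^\ell(\phi^0_t)^2dt=\langle a,\gamma\rangle .
\]
Let $\phi$ be a truncation of $\phi^0$, and define
\[
\varphi_n(w)=\begin{cases}\phi(w)&\text{if }w\cap\Omega_n=\emptyset,\\
a(e)/(\bar\tau\mu(e))&\text{if }w\cap\Omega_n=\{e\},\\
0&\text{otherwise.}\end{cases}
\]
The intensity under $f_n$ is $\nu$ in the first case and $\nu+h(e)/\eps$ in the second. By \eqref{adjoint} and Lemma \ref{lem:weak},
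\begin{equation}\label{norm}
\limsup_n\|\varphi_n\|_{f_n}^2\le\nu\,\E_f\int_0^\ell\phi_t^2\,dt+\frac1{\bar\tau}\int_{E_1}\frac{a^2(\eps\nu+h)}\mu .
\end{equation}

We now compute $\D_{f_n}\varphi_n$, with errors involving a constant $C_\phi$ that depends on the truncation level. At $e=(l,x)\notin\Omega_n$, it is within $C_\phi p_n(x)$ of $\D_{f_n}\phi(e)$. At $e=(l,x)\in\Omega_n$, it is within $C_\phi p_n(x)$ of $a(e)\D_{f_n}1(e)/\D_f1(e)$, which tends to $a(e)$ uniformly. At $\circ$, it is within $C_\phi\eps+o(1)$ of $\D_{f_n}\phi(\circ)$. Outside $\Omega_n$ we have $\bar f_n=\nu$. With \eqref{collision} and Lemma \ref{lem:weak}, these facts give
\begin{equation}\label{defect}
\limsup_n|a-\D_{f_n}\varphi_n|_{f_n}\le C\|a-\D_f\phi\|_{L_2(E)}+C_\phi\eps .
\end{equation}

Lemma \ref{lem:geom}, applied to the weight $\varphi_n+R_{f_n}(a-\D_{f_n}\varphi_n)$, gives
\[
\big(V(f_n)/\bar\tau_n\big)^{1/2}\le\|\varphi_n\|_{f_n}+C|a-\D_{f_n}\varphi_n|_{f_n}.
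\]
We let $n\to\infty$, then $\eps\to0$, and then remove the truncation. By \eqref{norm} and \eqref{defect}, $\limsup_{\eps\to0}\limsup_nV(f_n)\le\underline V(f)$. \qed

\subsection{Proof of Corollary \ref{cor:rho}}

Here $a(\circ)=0$ and $a=1$ on $(0,A]$. In \eqref{lower}, the best value of $g(\circ)$ centres $\lambda_0(g)$. The supremum is therefore $\int_0^A\gamma$, where $\gamma$ is supported on $[0,A]$ and solves $\Sigma*\gamma=1$ there, and $\Sigma$ is the covariance measure of $N$.

Let $\alpha$ be the Dirac mass at $0$ minus $h(x)dx$. Its convolution inverse $\alpha^{-1}=\sum_{j\ge0}h^{*j}$ is carried by $[0,\infty)$ and has mass $1/(1-\rho)$. Denoting reflection by a check, Hawkes' formula for the spectrum \cite{hawkes} reads $\Sigma=\mu\,\alpha^{-1}*\check\alpha^{-1}$. By analogy with the inverse covariance matrix of an autoregression, consider
\[
u=\alpha*\one_{[0,\infty)}+\check\alpha*\one_{(-\infty,A]}-(1-\rho).
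\]
This function vanishes outside $[0,A]$, and on $[0,A]$ it equals $1+\rho-\int_0^xh-\int_0^{A-x}h$. On $[0,A]$,
\[
\Sigma*u=\mu\,\check\alpha^{-1}*\one_{[0,\infty)}+\mu\,\alpha^{-1}*\one_{(-\infty,A]}-\frac\mu{1-\rho}=\frac\mu{1-\rho}.
\]
So $\gamma=(1-\rho)u/\mu$ and $\int\gamma=v/\mu$, where
\[
v=(1-\rho)\Big((1-\rho)A+2\int_0^Axh(x)\,dx\Big).
\]
Since $\mu=\nu/(1-\rho)$, we get $\underline V=(1-\rho)v+\rho/\mu$, which is \eqref{closed}.

Now take $g=(1-\rho)u$ on $(0,A]$, with $g(\circ)$ chosen to centre $\lambda_0(g)$. Then $\langle a,g\rangle=v$ and $\E_f\lambda_0(g)^2=\mu v$. By superposition of independent clusters, $\lambda_0(f)$ and $\lambda_0(g)$ can be realised as L\'evy processes in the variable $\nu$. The first has a finite mean, and the second is centred with a finite fourth moment. So, as $\nu\to\infty$, $\mu/\lambda_0(f)\to1$ in probability and $\lambda_0(g)^2/\mu$ is bounded in $L_2$. Since also $\mu/\lambda_0(f)\le1/(1-\rho)$, we get $\|g\|_{L,f}^2\to v$. By \eqref{defV}, $\liminf V\ge v$, while $\underline V\to(1-\rho)v$.

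For the last claim, take $h$ constant with $\rho$ close to one, then take $\nu$ large, and let $\C$ be a sequence given by Theorem \ref{th:envelope}. \qed

\section{Technical lemmas}\label{sec:tech}

We use the cluster representation \cite{oakes}. Immigrants of mark $l$ arrive at rate $\nu_l$. Each point of mark $l$ has a Poisson$(\rho_{l,k})$ number of children of mark $k$, born after independent delays with density $h_{l,k}/\rho_{l,k}$. When $r(\rho)<1$, the size $\mathsf s$ of a cluster has an exponential moment \cite{leblanc}. This moment can be bounded uniformly on stable classes, by compactness and monotonicity in $\rho$. A cluster started at time $t$ does not affect the window after time $t+A\mathsf s$.

\begin{lemma}\label{lem:moments}
On a stable class, $\E_f\tau_0$ and all moments of $\ell+\kappa$ are bounded.
\end{lemma}

\begin{proof}
Start the process from an empty past, and let $r$ be a large integer. With probability at least $1-Ce^{-cr}$, the first immigrant arrives before time $r$, at most $r^3$ immigrants arrive before time $r^2$, and all their clusters satisfy $A\mathsf s<r$.

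For $1\le j\le r$, consider the event that no immigrant $t\in((j-1)r,jr]$ has $t+A\mathsf s\ge jr$. These events are independent, and each has probability at least $\exp(-|\nu|A\,\E\mathsf s)\ge c$. If one of them occurs together with the previous event, then $\ell\le r^2$ and $\kappa\le r^4/A$. This happens with probability at least $1-Ce^{-cr}$, which bounds all moments.

In the stationary process, the endpoints of the excursions form a stationary renewal process. Hence $\E_f\tau_0=\E_f\ell^2/(2\bar\tau)$.
\end{proof}

\begin{lemma}\label{lem:weak}
Let $f_n\wto f$. Then $\E_{f_n}F\to\E_fF$ for every bounded measurable function $F$ of $N|_{[-A,T]}$, and for every measurable function $F$ of an excursion which is bounded by a polynomial in $\ell+\kappa$. If $f_n\to f$ in $L_1$, the laws of $N|_{[-A,T]}$ converge in total variation.
\end{lemma}

\begin{proof}
Attach to each immigrant its marked family tree, without the delays. Only the immigrants $t$ with $-A-A\mathsf s\le t\le T$ can contribute to $[-A,T]$. Together with their trees, they form a finite Poisson process, which we call the \emph{skeleton}. Its intensity measure depends only on $(\nu,\rho)$. The probability of each tree and the mean size $\E\mathsf s$ are continuous in $(\nu,\rho)$. By Scheff\'e's lemma, the law of the skeleton converges in total variation.

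Given the skeleton, $N|_{[-A,T]}$ is a fixed function of finitely many delays, whose joint density is a tensor product of functions $h_{l,k}/\rho_{l,k}$. Almost surely under $f$, only pairs with $\rho_{l,k}>0$ occur. These tensor products are uniformly integrable and their integrals over rectangles converge. They therefore converge weakly in $L_1$, and they converge strongly if $f_n\to f$ in $L_1$. Integrating over the skeleton proves both claims on $N|_{[-A,T]}$.

Finally, $X_1$ is a function of $N|_{[-A,T]}$ on the event $\{\tau_1\le T\}$. The claim on excursions follows by truncation and Lemma \ref{lem:moments}.
\end{proof}

\begin{lemma}\label{lem:transport}
Let $f_n\wto f$, let $a$ be bounded and let $\phi^*$ be the efficient weight at $f$. For a bounded weight $\phi$, put $\eta_n=\phi+R_{f_n}(a-\D_{f_n}\phi)$. Then $\D_{f_n}\eta_n=a$ and
\[
\limsup_n\|\eta_n-\phi\|_{f_n}\le C\|\phi-\phi^*\|_f,\qquad
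\limsup_n\|\eta_n\|_{f_n}\le\|\phi^*\|_f+C\|\phi-\phi^*\|_f .
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:weak}, $\|\phi\|_{f_n}\to\|\phi\|_f$, and the uniformly bounded arrays $\D_{f_n}\phi$ converge pointwise to $\D_f\phi$. The sequence $(\bar f_n)$ converges weakly and is uniformly integrable. Egorov's theorem then gives
\[
|a-\D_{f_n}\phi|_{f_n}\to|a-\D_f\phi|_f=|\D_f(\phi^*-\phi)|_f .
\]
All claims now follow from Lemma \ref{lem:geom}(ii).
\end{proof}

The last lemma is the local asymptotic minimax theorem for the cone of nonnegative directions.

\begin{lemma}\label{lem:LAM}
Let $f\in\F$ and $\psi=\langle a,\cdot\rangle$ with $a$ bounded. For every estimator $\psi_T$ and every $z>0$,
\[
\sup_{\mathcal G}\ \liminf_{T\to\infty}\ \max_{g\in\mathcal G}\ \E_{f+g/\sqrt T}\big[z\wedge T(\psi_T-\psi(f+g/\sqrt T))^2\big]\ge\E\big[z\wedge V(f)\xi^2\big],
\]
where $\mathcal G$ ranges over the finite sets of bounded nonnegative arrays.
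\end{lemma}

\begin{proof}
For bounded $g\ge0$, the ratio $\lambda^k_t(g)/\lambda^k_t(f)$ is nonnegative and has moments of all orders. A Taylor expansion and the ergodic theorem give, as in \cite[Lemma 2.2]{DR},
\[
\log\frac{d\PP_{f+g/\sqrt T}}{d\PP_f}=W_T(g)-\frac12\|g\|_{L,f}^2+o_{\PP_f}(1).
\]
The initial segment $[-A,0]$ contributes $o_{\PP_f}(1)$, by the last claim of Lemma \ref{lem:weak}. By the martingale central limit theorem, the local experiments converge to a Gaussian shift.

Let $g_0\ne0$ be bounded, of any sign, and let $H>0$. The arrays $H\|g_0\|_\infty+tg_0$ with $|t|\le H$ are nonnegative. They give a limit experiment in which $t$ is observed with Gaussian noise of variance $\|g_0\|_{L,f}^{-2}$. In that experiment the target is $t\langle a,g_0\rangle$ plus a known constant. We apply the H\'ajek--Le Cam minimax theorem \cite[Chapters 8 and 9]{vdV} and let $H\to\infty$. This gives the stated bound with $\langle a,g_0\rangle^2/\|g_0\|_{L,f}^2$ in place of $V(f)$. The supremum of this ratio over bounded $g_0$ is $V(f)$.
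\end{proof}

\end{document}
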